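# Augmented Lagrangians Without Tilting: When Unique Minimizers Force Hidden Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar's strong variational sufficient condition for minimizing $f_0+g\circ F$ amounts to local strong convexity of an augmented Lagrangian. It makes the minimizers of that function depend stably on the multiplier and on a tilt. We ask whether their dependence on the multiplier alone already forces the convexity.

Let the data be $\mathcal C^2$, let $g$ be closed proper convex, and let the Lagrangian Hessian be nonsingular. We prove that uniqueness of the localized minimizer, for all multipliers near the reference one and at a single penalty level, implies local strong convexity at every higher level. No constraint qualification is needed.

For polyhedral models and symmetric cones, nonsingularity can be replaced by the absence of "null directions," which is a necessary condition. For general $g$ it cannot, and the exceptional Hessians are determined exactly. Without null directions, for every $g$, uniqueness improves to Lipschitz continuity at higher levels, and variational sufficiency is automatically strong.

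Finally, consider a strict local solution of a nonlinear, second-order cone or semidefinite program, with the basic constraint qualification and no null directions. Its local value function is weakly convex if and only if strong variational sufficiency holds at every multiplier.

**Keywords:** *augmented Lagrangians, variational sufficiency, hidden convexity, augmented tilt stability, quadratic bundles, value functions, invariance of domain*

## 1 Introduction

A smooth function can have a unique minimizer without being convex near it. The property that has been tied to convexity is stability of the minimizer under *tilts*, that is, under the addition of small linear terms [10]. An augmented Lagrangian comes with a different parameter, the multiplier. We show that varying the multiplier can often do all the work of tilting.

Consider the problems

$$
(P_u)\qquad \text{minimize }\ \varphi(x,u)=f_0(x)+g(F(x)+u)\ \text{ over } x\in\mathbb R^n,
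$$

with $(P_0)$ as the problem of interest. Throughout, $f_0$ and $F=(f_1,\dots,f_m)$ are $\mathcal C^2$, and the modeling function $g$ is closed proper convex on $\mathbb R^m$. Write $L(x,y)=f_0(x)+y\cdot F(x)$ and $g^r(w)=\min_z\{g(z)+\frac r2|z-w|^2\}$. The augmented Lagrangian at level $r>0$ is

$$
l_r(x,y)=\min_u\Big\{\varphi(x,u)-y\cdot u+\tfrac r2|u|^2\Big\}
=f_0(x)+g^r\big(F(x)+\tfrac1r y\big)-\tfrac1{2r}|y|^2. \tag{1.1}
$$

Fix a pair $(\bar x,\bar y)$ satisfying the first-order condition

$$
\nabla_xL(\bar x,\bar y)=0,\qquad \bar y\in\partial g(F(\bar x)), \tag{1.2}
$$

and put $H=\nabla^2_{xx}L(\bar x,\bar y)$ and $A=\nabla F(\bar x)$.

Rockafellar [12, Theorems 1 and 2] characterized two sufficient conditions for local optimality through $l_r$, and his characterizations can serve here as definitions.

- *Variational sufficiency* holds if, for some $r$ and some convex neighborhood $\mathcal X\times\mathcal Y$ of $(\bar x,\bar y)$, the functions $l_r(\cdot,y)$ with $y\in\mathcal Y$ are convex on $\mathcal X$.
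- *Strong variational sufficiency* holds if these functions are strongly convex with a common modulus. We then call $l_r$ *uniformly strongly convex*.

In nonlinear and semidefinite programming, the second condition is the strong second-order sufficient condition [12], [15]. In general it yields *augmented tilt stability*: the minimizer of $l_r(x,y)-v\cdot x$ over $\mathcal X$ is a Lipschitz continuous function of $(v,y)$.

The exact subproblems of the method of multipliers have $v=0$, however, and so does the objective of the local dual problem. Is the tilt needed? To put the question in its strongest form, we drop the convexity and the Lipschitz continuity along with it.

**Definition** (untilted uniqueness). *Untilted uniqueness holds at level $r$ if there is a closed ball $\mathcal X$ centered at $\bar x$ such that, for every $y$ near $\bar y$ in $\mathbb R^m$, the function $l_r(\cdot,y)$ has exactly one minimizer $x(y)$ over $\mathcal X$, and $x(\bar y)=\bar x$.*

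The simplest form of our answer is that, for every $g$, **if $H$ is nonsingular**, then

$$
\begin{aligned}
\text{untilted uniqueness at some level}&\iff\text{variational sufficiency}\\
&\iff\text{strong variational sufficiency}.
\end{aligned} \tag{1.3}
$$

Here $H$ may be indefinite, $\bar y$ need not be the only multiplier, and $m$ may be much smaller than $n$.

The closest earlier results deduce second-order conditions from stability under perturbations that include tilts. These are the theories of strong stability [7], tilt stability [10] and full stability [8]. Benko and Rockafellar [1], [2] connect strong variational sufficiency with stability in $(v,u)$ jointly. Gfrerer and Outrata [6] derive it from the Aubin property of the primal-dual mapping in $(v,u)$, combined with a condition necessary for variational sufficiency. We assume neither a tilt nor a Lipschitz-type estimate. The estimates come from raising $r$.

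Two of our tools are familiar in this area: Brouwer's invariance of domain (see [4]) and the argument behind Clarke's inverse function theorem [3].

Section 2 identifies the only obstruction to variational sufficiency being strong, which we call a null direction. Section 3 shows, for every $g$, that untilted uniqueness improves to Lipschitz stability when there are no null directions. Section 4 proves (1.3), treats singular $H$, and tests the hypotheses. Section 5 applies the results to the optimal value function.

## 2 Null directions and the two sufficient conditions

We first collect what is needed from [12]. Given $(x,y)$ and $r$, there is exactly one pair $(u,\eta)$ with

$$
\eta\in\partial g(F(x)+u),\qquad y=\eta+ru. \tag{2.1}
$$

It has $\eta=\nabla g^r(F(x)+r^{-1}y)$, so it is locally Lipschitz continuous in $(x,y)$. This $u$ attains the minimum in (1.1), and

$$
\nabla_xl_r(x,y)=\nabla_xL(x,\eta),\qquad \nabla_yl_r(x,y)=-u. \tag{2.2}
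$$

We call $(x,u,\eta)$ the *triple of $(x,y)$ at level $r$*. The triple of $(\bar x,\bar y)$ is $(\bar x,0,\bar y)$. If $\nabla g^r$ is differentiable at $w=F(x)+r^{-1}y$, the chain rule gives

$$
\nabla^2_{xx}l_r(x,y)=\nabla^2_{xx}L(x,\eta)+\nabla F(x)^*\nabla^2g^r(w)\nabla F(x). \tag{2.3}
$$

Let $\mathcal Q=\operatorname{quad}g(F(\bar x)\,|\,\bar y)$ be the quadratic bundle of [12]. Its elements are the epi-limits of $\frac12d^2g(z_k|\eta_k)$ along sequences $(z_k,\eta_k)\to(F(\bar x),\bar y)$ in $\operatorname{gph}\partial g$ at which $g$ is generalized twice differentiable. We say that such a sequence *generates* its limit $q$. Each $q\in\mathcal Q$ is a positive-semidefinite quadratic form plus the indicator of a subspace.

The function $q^r$ is an ordinary quadratic form. Denote its Hessian by $G_r(q)$ and set

$$
H_r(q)=H+A^*G_r(q)A.
$$

By [12, Section 4], along a generating sequence $\nabla g^r$ is differentiable at $z_k+r^{-1}\eta_k$, and its Jacobians there converge to $G_r(q)$. The matrices $G_r(q)$, $q\in\mathcal Q$, form the whole Hessian bundle of $g^r$ at $F(\bar x)+r^{-1}\bar y$, which is compact. Thus [12, Theorem 3] reads

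$$
l_r\text{ is uniformly strongly convex}\iff H_r(q)\succ0\ \text{ for all }q\in\mathcal Q. \tag{2.4}
$$

Since $q$ and $q^r$ have the same minimizers,

$$
G_r(q)\omega=0\iff q(\omega)=0. \tag{2.5}
$$

**Definition** (null directions). *A null direction at $(\bar x,\bar y)$ is a vector $\xi\ne0$ such that $H\xi=0$ and $q(A\xi)=0$ for some $q\in\mathcal Q$.*

The requirement is that the vector $H\xi$ vanish, which is much more than $\xi\cdot H\xi=0$. In particular, there are no null directions when $H$ is nonsingular. The role of the definition is that, *in the absence of null directions*,

$$
H_r(q)\succeq0\quad\Longrightarrow\quad H_{r'}(q)\succ0\ \text{ for every }r'>r. \tag{2.6}
$$

To prove this, suppose that $\xi\cdot H_{r'}(q)\xi\le0$. Put $\omega=A\xi$, and let $\omega'$ attain the minimum defining $q^{r'}(\omega)$. Using $\omega'$ as a trial point for $q^r(\omega)$ gives

$$
0\le\xi\cdot H_r(q)\xi\le\xi\cdot H_{r'}(q)\xi-(r'-r)|\omega'-\omega|^2 .
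$$

Hence $\omega'=\omega$ and $\xi\cdot H_r(q)\xi=0$. The first equation gives $G_{r'}(q)\omega=r'(\omega-\omega')=0$, so $q(\omega)=0$ and $G_r(q)\omega=0$ by (2.5). The second gives $H_r(q)\xi=0$ by semidefiniteness. Together they yield $H\xi=0$. As $\xi$ is not a null direction, $\xi=0$.

**Theorem 1** (the gap between the two conditions). *Strong variational sufficiency holds if and only if variational sufficiency holds and there is no null direction.*

**Proof.** A null direction makes some $H_r(q)$ singular for every $r$. So (2.4) gives the necessity.

Conversely, suppose that $l_r(\cdot,y)$ is convex around $\bar x$ for all $y$ near $\bar y$. Let $(z_k,\eta_k)$ generate $q\in\mathcal Q$, and put

$$
y_k=\eta_k+r(z_k-F(\bar x)).
$$

Then $y_k\to\bar y$ and $F(\bar x)+r^{-1}y_k=z_k+r^{-1}\eta_k$. The matrices (2.3) therefore exist at $(\bar x,y_k)$, and they are positive-semidefinite for large $k$. Their limit is $H_r(q)$. Now apply (2.6) and (2.4). □

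Curvature in a single constraint can be enough to exclude null directions.

**Example 1** (nonlinear programming). *In classical nonlinear programming, let $I$ index the equality constraints and the inequality constraints with $\bar y_i>0$. Under variational sufficiency, every null direction $\xi$ satisfies*

$$
\nabla f_i(\bar x)\cdot\xi=0\quad\text{and}\quad\nabla^2f_i(\bar x)\xi=0\qquad\text{for all }i\in I\cup\{0\}.
$$

*Thus, if one constraint in $I$ has a nonsingular Hessian at $\bar x$, variational sufficiency is automatically strong, whatever the objective.*

**Detail.** Each $q\in\mathcal Q$ is infinite unless $\omega_i=0$ for $i\in I$, so $\nabla f_i(\bar x)\cdot\xi=0$ for these indices. Take $y$ near $\bar y$ with $y_i<0$ for $i\notin I$. Then $l_r(\cdot,y)$ is $\mathcal C^2$ near $\bar x$, and its Hessian at $\bar x$ is

$$
H+\sum_{i\in I}(y_i-\bar y_i)\nabla^2f_i(\bar x)+r\sum_{i\in I}\nabla f_i(\bar x)\nabla f_i(\bar x)^*\succeq0 .
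$$

The value of this form at $\xi$ is nonnegative and linear in $(y_i-\bar y_i)_{i\in I}$, hence zero. So the matrix annihilates $\xi$ for all these $y$. This proves the claim for $i\in I$. For $i=0$, use (1.2) and $H\xi=0$. □

## 3 Stability without tilts

The first-order conditions of the problems $(P_u)$ define the closed set

$$
\mathcal M=\{(x,u,\eta)\mid\nabla_xL(x,\eta)=0,\ \eta\in\partial g(F(x)+u)\}.
$$

It does not depend on $r$. By (2.2), $x$ is stationary for $l_r(\cdot,y)$ exactly when the triple of $(x,y)$ lies in $\mathcal M$. We show first that, near $(\bar x,0,\bar y)$, a continuous family with $m$ parameters must fill all of $\mathcal M$.

**Theorem 2** (local structure of the first-order conditions). *Suppose there is no null direction.*

(a) *There is a constant $c$ with the following property. Take any two triples near $(\bar x,0,\bar y)$ that satisfy $\eta\in\partial g(F(x)+u)$, and write $v=\nabla_xL(x,\eta)$. Then*

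$$
|x'-x|\le c\,\big(|u'-u|+|\eta'-\eta|+|v'-v|\big). \tag{3.1}
$$

(b) *Let $s$ be a continuous one-to-one mapping from an open neighborhood of $\bar y$ into $\mathcal M$, with $s(\bar y)=(\bar x,0,\bar y)$. Then the range of $s$ contains all points of $\mathcal M$ near $(\bar x,0,\bar y)$.*

**Proof.** For a triple as in (a), put $w=F(x)+u+\eta$. Then $\eta=\nabla g^1(w)$, so $(x,w)$ determines the triple.

Consider two sequences of such triples converging to $(\bar x,0,\bar y)$, and denote their differences by $\Delta$. Suppose that $\Delta x/t_k\to\xi$ and $\Delta w/t_k\to\omega$ for some $t_k>0$. We use the mean value theorem for generalized Jacobians and their upper semicontinuity [3, 2.6.2 and 2.6.5]. Along a subsequence, they give

$$
\Delta\eta/t_k\to G\omega,\qquad\Delta v/t_k\to H\xi+A^*G\omega \tag{3.2}
$$

for some $G\in\operatorname{conv}\{G_1(q)\mid q\in\mathcal Q\}$. All the $G_1(q)$ are positive-semidefinite. Hence (2.5) and the absence of null directions give

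$$
H\nu=0,\quad A\nu\cdot GA\nu=0\quad\Longrightarrow\quad\nu=0. \tag{3.3}
$$

If (a) were false, we could choose the sequences so that $t_k=|\Delta x|>0$ while $\Delta u$, $\Delta\eta$ and $\Delta v$ are $o(t_k)$. Then $|\xi|=1$ and $\omega=A\xi$. By (3.2), $GA\xi=0$ and $H\xi=0$, contrary to (3.3).

For (b), let $N=\ker H$. Since $q(0)=0$ and there is no null direction, $A$ is one-to-one on $N$. Using orthogonal projections, define

$$
\pi(x,u,\eta)=\big(P_Nx,\ P_{(AN)^\perp}w\big)\in N\times(AN)^\perp .
$$

The target space has dimension $m$.

We claim that $\pi$ is one-to-one on $\mathcal M$ near $(\bar x,0,\bar y)$. Otherwise there are sequences in $\mathcal M$ as above with $t_k=|(\Delta x,\Delta w)|>0$ and equal values of $\pi$. Their normalized differences have a cluster point $(\xi,\omega)\ne0$, where $\xi\perp N$ and $\omega=A\nu$ for some $\nu\in N$. By (3.2),

$$
H\xi+A^*GA\nu=0 .
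$$

Taking the inner product with $\nu$ and using (3.3), we get $\nu=0$. Then $H\xi=0$, so $\xi=0$. This contradiction proves the claim.

On a small open neighborhood $\mathcal Y$ of $\bar y$, the mapping $\pi\circ s$ is now continuous and one-to-one between spaces of dimension $m$. By invariance of domain, $\pi(s(\mathcal Y))$ is open. Any point of $\mathcal M$ close enough to $(\bar x,0,\bar y)$ therefore has the same image under $\pi$ as some $s(y)$, $y\in\mathcal Y$. By the claim it equals $s(y)$. □

The augmented Lagrangian of $(P_u)$ is obtained by replacing $F$ by $F+u$ in (1.1). Its supremum in the multiplier is $\varphi(x,u)$. Consequently $(x,\eta)\in\mathcal X\times\mathbb R^m$ is a saddle point of it on that set exactly when

$$
\varphi(x',u')\ge\varphi(x,u)+\eta\cdot(u'-u)-\tfrac r2|u'-u|^2
\quad\text{for all }x'\in\mathcal X,\ u'\in\mathbb R^m. \tag{3.4}
$$

**Theorem 3** (from uniqueness to Lipschitz stability). *Suppose there is no null direction. Consider the following properties at a level $r>0$, where $\mathcal X$ denotes a closed ball centered at $\bar x$.*

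(a) *Untilted uniqueness holds.*

(b) *The point $\bar x$ is a local minimizer of $l_r(\cdot,\bar y)$, and near $\bar y$ there is a continuous mapping $x(\cdot)$ with $x(\bar y)=\bar x$ and $\nabla_xl_r(x(y),y)=0$.*

(c) *For some $\mathcal X$, the point $\bar x$ is the only minimizer of $l_r(\cdot,\bar y)$ over $\mathcal X$, and the dual function $\theta(y)=\min_{x\in\mathcal X}l_r(x,y)$ is differentiable near $\bar y$.*

(d) *For some $\mathcal X$, every $(x,u,\eta)\in\mathcal M$ near $(\bar x,0,\bar y)$ has the saddle point property (3.4).*

*Then* (a) $\Leftrightarrow$ (b) $\Leftrightarrow$ (c) $\Rightarrow$ (d).

*Conversely,* (d) *at level $r$ implies* (a) *at every level $r'>r$. At such a level, $x(\cdot)$ is Lipschitz continuous near $\bar y$, and there is $\sigma>0$ with*

$$
l_{r'}(x',y)\ge l_{r'}(x(y),y)+\sigma|x'-x(y)|^2\quad\text{for }(x',y)\text{ near }(\bar x,\bar y). \tag{3.5}
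$$

*If $r'\ge2r$, the multiplier update $y\mapsto y+r'\nabla_yl_{r'}(x(y),y)$ is nonexpansive near $\bar y$.*

**Proof.** We repeatedly use the following consequence of compactness. If $\bar x$ is the only minimizer of $l_r(\cdot,\bar y)$ over $\mathcal X$, then all minimizers of $l_r(\cdot,y)$ over $\mathcal X$ tend to $\bar x$ as $y\to\bar y$. They are eventually interior and hence stationary. Their triples then lie in $\mathcal M$ and tend to $(\bar x,0,\bar y)$.

Under (a), the unique minimizer is continuous in $y$. This gives (b), and Danskin's theorem gives (c).

Under (c), let $x$ be a minimizer for $y$. The nonnegative function $l_r(x,\cdot)-\theta$ vanishes at $y$, so $\nabla_yl_r(x,y)=\nabla\theta(y)$. By (2.1) and (2.2), all minimizers for $y$ have the same $u$ and $\eta$. They coincide by (3.1), and (a) follows.

Assume (b), and let $s(y)$ be the triple of $(x(y),y)$. This mapping into $\mathcal M$ is continuous. It is one-to-one because $y=\eta+ru$. Theorem 2(b) therefore gives

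$$
x=x(\eta+ru)\quad\text{for all }(x,u,\eta)\in\mathcal M\text{ near }(\bar x,0,\bar y). \tag{3.6}
$$

In particular, $\bar x$ is an isolated stationary point of $l_r(\cdot,\bar y)$. Being a local minimizer, it is the only minimizer over a small ball $\mathcal X$. By the opening observation and (3.6), $x(y)$ is the only minimizer over $\mathcal X$ for $y$ near $\bar y$. This proves (a).

It also follows that, for each triple in (3.6), the pair $(x,u)$ minimizes

$$
\varphi(x',u')-(\eta+ru)\cdot u'+\tfrac r2|u'|^2
$$

over $\mathcal X\times\mathbb R^m$. That is (3.4), so (d) holds.

Now assume (d) and fix $r'>r$. Let $(x,u,\eta)\in\mathcal M$ be near $(\bar x,0,\bar y)$, and put $y=\eta+r'u$. For $x'\in\mathcal X$, let $(x',u',\eta')$ be the triple of $(x',y)$ at level $r'$. Then (3.4) gives

$$
l_{r'}(x',y)-l_{r'}(x,y)\ge\tfrac{r'-r}{2}|u'-u|^2. \tag{3.7}
$$

Applied to $(\bar x,0,\bar y)$, this shows that $\bar x$ minimizes $l_{r'}(\cdot,\bar y)$ over $\mathcal X$. Any other minimizer near $\bar x$ has $u'=0$, $\eta'=\bar y$ and $v'=0$, so it equals $\bar x$ by (3.1). After $\mathcal X$ is shrunk, the opening observation applies at level $r'$.

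Take minimizers for two multipliers near $\bar y$. Adding the two corresponding instances of (3.4) gives $\Delta\eta\cdot\Delta u\ge-r|\Delta u|^2$. Since $\Delta y=\Delta\eta+r'\Delta u$, we obtain

$$
\Delta y\cdot\Delta u\ge(r'-r)|\Delta u|^2,\qquad
|\Delta y|^2\ge|\Delta\eta|^2+r'(r'-2r)|\Delta u|^2. \tag{3.8}
$$

The first inequality bounds $|\Delta u|$, and hence $|\Delta\eta|$, by a multiple of $|\Delta y|$. By (3.1) the same holds for $|\Delta x|$. This proves uniqueness and Lipschitz continuity. The updated multiplier is $y-r'u=\eta$, so the second inequality proves nonexpansiveness.

Finally, let $\delta$ be the left side of (3.7), with $x=x(y)$. Both $|u'-u|^2$ and $|\eta'-\eta|^2=r'^2|u'-u|^2$ are $O(\delta)$. Let $\Lambda>0$ be a Lipschitz constant for $\nabla_xl_{r'}(\cdot,y)$ on $\mathcal X$, uniform in $y$ near $\bar y$. For $(x',y)$ near $(\bar x,\bar y)$, the gradient step $x'-v'/\Lambda$ stays in $\mathcal X$ and lowers $l_{r'}$ by at least $|v'|^2/(2\Lambda)$. Thus $|v'|^2\le2\Lambda\delta$, and (3.5) follows from (3.1). □

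The calculation (3.8) is the usual one for hypomonotone mappings, as in [9]. What is new is that the hypomonotonicity has been derived from uniqueness.

## 4 Recovering the hidden convexity

Theorem 3 gives information about $l_r$ at its stationary points. To recover convexity, we must reach enough of the forms in $\mathcal Q$ through such points. A nonsingular $H$ lets us reach them all. Another possibility is that the relevant forms can be reached without moving $\eta$.

**Definition** (anchored modeling functions). *The function $g$ is anchored at $(F(\bar x),\bar y)$ if, for every $q\in\mathcal Q$, some $q'\in\mathcal Q$ with $q'\le q$ has a generating sequence in which $\eta_k\equiv\bar y$.*

**Example 2** (standard models). *The following functions are anchored at every point of the graph of their subdifferential:*

(a) *polyhedral convex functions, and the functions of extended nonlinear programming in* [12, Example 4];

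(b) *indicators of symmetric cones, including second-order and positive-semidefinite cones;*

(c) *separable sums of such functions.*

**Detail.** For (a), the proof of [12, Theorem 4] and the discussion of [12, Example 4] exhibit a least element of the bundle. It is generated by points $(z_k,\bar y)$ with $z_k\in\operatorname{ri}\partial g^*(\bar y)$.

For (b), note that $q'\le q$ if and only if $G_1(q')\preceq G_1(q)$, because $(q^1)^*=q^*+\frac12|\cdot|^2$. The mapping $\nabla g^1$ applies $t\mapsto\min\{t,0\}$ to the eigenvalues of its argument. By [14], it is differentiable exactly where no eigenvalue vanishes. Its derivative there acts on each Peirce space by the corresponding divided difference, which lies in $[0,1]$.

Let $e_0$ be the spectral idempotent of $F(\bar x)+\bar y$ for the eigenvalue zero, with $e_0=0$ if there is no such eigenvalue. Along a generating sequence, group the eigenvalues according to their limits. The associated Peirce projections converge, and the divided difference is continuous away from $(0,0)$. So the matrices $G_1(q)$ differ only in a positive-semidefinite block, on the subalgebra with unit $e_0$. This block is zero for the sequence $(F(\bar x)+e_0/k,\bar y)$, which therefore generates a least element. For semidefinite programming, a sequence of this kind appears in [15, Proposition 3.2].

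Part (c) holds because $\nabla g^1$ acts blockwise. □

**Theorem 4** (hidden convexity from untilted uniqueness). *Assume one of the following:*

(i) *$H$ is nonsingular;*

(ii) *$H$ is positive-semidefinite;*

(iii) *$g$ is anchored at $(F(\bar x),\bar y)$.*

*Then strong variational sufficiency holds if and only if there is no null direction and untilted uniqueness holds at some level $r$. In that case $l_{r'}$ is uniformly strongly convex for every $r'>r$.*

**Proof.** Necessity follows from Theorem 1 and the strong convexity of $l_r$. For the rest, by (2.4) and (2.6), it is enough to prove that $H_r(q)\succeq0$ for all $q\in\mathcal Q$. This is immediate in case (ii).

Let $(z_k,\eta_k)$ generate $q$, and suppose there are points

$$
x_k\to\bar x\quad\text{with}\quad\nabla_xL(x_k,\eta_k)=0. \tag{4.1}
$$

Put $u_k=z_k-F(x_k)$ and $y_k=\eta_k+ru_k$. The triples $(x_k,u_k,\eta_k)$ belong to $\mathcal M$ and converge to $(\bar x,0,\bar y)$. By Theorem 3(d), $x_k$ is a local minimizer of $l_r(\cdot,y_k)$ for large $k$. Since $F(x_k)+r^{-1}y_k=z_k+r^{-1}\eta_k$, the Hessian (2.3) exists at $(x_k,y_k)$. It is positive-semidefinite, and it converges to $H_r(q)$.

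In case (i), the implicit function theorem provides (4.1) for every generating sequence. In case (iii), take $q'\le q$ generated with $\eta_k\equiv\bar y$. Then (4.1) holds for that sequence with $x_k\equiv\bar x$, and $H_r(q)\succeq H_r(q')\succeq0$. □

Theorems 1 and 4 prove (1.3). They also give a characterization with no restriction on $H$ or $g$, in which the whole family of tilts is replaced by one fixed change of the objective.

**Corollary** (a characterization for all $H$ and $g$). *Strong variational sufficiency holds if and only if, for some $\varepsilon>0$ that is not an eigenvalue of $H$, the problem with objective $f_0-\frac\varepsilon2|x-\bar x|^2$ in place of $f_0$ has untilted uniqueness at some level.*

**Proof.** For necessity, take $\varepsilon$ below the modulus of strong convexity of $l_r$. For sufficiency, the modified Hessian $H-\varepsilon I$ is nonsingular. By (1.3) and (2.4), there is an $r$ with $H_r(q)\succ\varepsilon I$ for all $q\in\mathcal Q$. □

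We next show that (i) and (ii) list all the Hessians for which the conclusion of Theorem 4 holds regardless of $g$. For $\xi\in\ker A$,

$$
l_{r'}(\bar x+\tau\xi,\bar y)-l_{r'}(\bar x,\bar y)=\tfrac12\tau^2\,\xi\cdot H\xi+o(\tau^2).
$$

In view of (3.5), only matrices $H$ that are positive-definite on $\ker A$ are at issue.

**Theorem 5** (the exceptional Hessians). *Let $A$ be an $m\times n$ matrix, and let $H$ be symmetric and positive-definite on $\ker A$. Suppose $H$ is singular and has a negative eigenvalue. Take $f_0(x)=\frac12x\cdot Hx$, $F(x)=Ax$ and $(\bar x,\bar y)=(0,0)$. Then there is a convex piecewise linear-quadratic $g$ for which (1.2) holds, there is no null direction, and untilted uniqueness holds at all high levels, but variational sufficiency fails.*

**Proof.** Choose $\xi_0\ne0$ with $H\xi_0=0$, and $\xi_1$ with $\xi_1\cdot H\xi_1<0$. Subtracting from $\xi_1$ its $H$-orthogonal projection on $\ker A$ preserves this inequality. After scaling, we may assume that $\xi_1\cdot H\xi_1=-1$ and $H\xi_1\perp\ker A$.

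The hyperplane $(H\xi_1)^\perp$ contains $\xi_0$ and $\ker A$, and $\xi_0\notin\ker A$. Let $V\supset\ker A$ be a complement of $\mathbb R\xi_0$ in that hyperplane, and write $x=s\xi_1+t\xi_0+z$ with $z\in V$. The vectors $A\xi_1$ and $A\xi_0$ are independent modulo $AV$. In suitable linear coordinates $u=(u_1,u_2,u_3)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$, we therefore have

$$
f_0(x)=-\tfrac12s^2+\tfrac12z\cdot Hz,\qquad Ax=(s,t,Bz),\qquad\ker B=\ker A .
$$

Use the dual coordinates for multipliers. This change affects only the size of $r$ in (3.4). Adapting the function in [12, (4.6)], set

$$
g(u)=\max\{u_1^2,u_2^2\}+u_2^2+\delta_{\{0\}}(u_3).
$$

Since $g-u_2^2$ is convex, every $q\in\mathcal Q$ satisfies $q(\omega)\ge\omega_2^2+\delta_{\{0\}}(\omega_3)$. A null direction would thus have $t=0$ and $Bz=0$. It would also have $s=0$ and $Hz=0$, and then $z=0$. So there is no null direction.

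Points with $|u_2|>|u_1|$ generate the form $q(\omega)=2\omega_2^2+\delta_{\{0\}}(\omega_3)$. For it, $\xi_1\cdot H_r(q)\xi_1=-1$ at every level. Strong variational sufficiency therefore fails, and by Theorem 1 so does variational sufficiency.

It remains to verify Theorem 3(d). On $\mathcal M$ we have $\eta_1=s$ and $\eta_2=0$. Since $g$ is even and strictly convex in its second argument, $\eta_2=0$ forces $t+u_2=0$. Then $\eta_1=2(s+u_1)$, so $s=\eta_1=-2u_1$. The $(s,t)$ part of $\varphi$ thus has the value $-u_1^2$. At any other point, that part is at least

$$
-\tfrac12s'^2+(s'+u_1')^2\ \ge\ -u_1'^2\ =\ -u_1^2+\eta_1\Delta u_1-(\Delta u_1)^2 .
$$

For the $z$ part, positive-definiteness on $\ker B$ provides $\rho$ with $z\cdot Hz\ge-\rho|Bz|^2$ on $V$. Finiteness of $\varphi$ requires $B\Delta z=-\Delta u_3$. Stationarity in $z$ then gives

$$
\tfrac12z'\cdot Hz'\ \ge\ \tfrac12z\cdot Hz+\eta_3\cdot\Delta u_3-\tfrac\rho2|\Delta u_3|^2 .
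$$

Adding the last two inequalities yields (3.4) for some $r$. □

In these problems the minimizers are Lipschitz continuous in $y$ and have uniform quadratic growth. Yet no level of augmentation produces local convexity. The remaining hypotheses can be tested on small examples, all with $(\bar x,\bar y)=(0,0)$.

**Question 1.** *For polyhedral $g$, can null directions be allowed in the Lipschitz and convexity conclusions of Theorems 3 and 4? Can one take $r'=r$?* **Answer.** *No to both.*

**Detail.** Minimize $\frac14x_1^4-x_1x_2^2$ subject to $x_2=0$. Here $(1,0)$ is a null direction. Minimizing $l_r$ in $x_1$ gives $x_1=|x_2|^{2/3}$ and leaves

$$
-\tfrac34|x_2|^{8/3}+yx_2+\tfrac r2x_2^2,
$$

which is strongly convex near $0$. So untilted uniqueness holds at every level. But $x_1(y)\sim|y/r|^{2/3}$ is not Lipschitz continuous. The Hessian of $l_r$ at $(0,x_2)$ has determinant $-4x_2^2$, so variational sufficiency fails too.

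Next minimize $\frac14x^4-\frac12x^2$ subject to $x=0$. Now $H=-1$, and at level $1$ the unique minimizer is $x(y)=-y^{1/3}$. □

**Question 2.** *Does (1.3) extend to data with Lipschitz gradients when all Clarke generalized Hessians of $L$ are nonsingular?* **Answer.** *No.*

**Detail.** On $\mathbb R$, let $g(t)=2t^2$ for $t\ge0$ and $g(t)=\frac12t^2$ for $t\le0$. Take $f_0=-\frac12g$ and $F(x)=x$. The generalized Hessians of $L$ lie in $[-2,-\frac12]$.

Problem $(P_u)$ has the unique solution $x=-2u$, with value $-g(-u)$. Adding $\frac r2u^2$ makes this value strongly convex in $u$ when $r>4$. By (1.1), untilted uniqueness holds at those levels. But where $x>0>x+y/r$, the second derivative of $l_r$ in $x$ is $-2+r/(1+r)<0$. □

**Question 3.** *Is it enough to have uniqueness for the nearby multipliers that belong to $\operatorname{dom}g^*$?* **Answer.** *No. The full neighborhood of $\bar y$, as in* [12], *is needed.*

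**Detail.** Minimize $x_1^2+4x_1x_2+x_2^2$ subject to $x\le0$. Here $H$ is nonsingular and indefinite, and $0\in\mathcal Q$, so strong variational sufficiency fails. The objective is positive on the feasible cone away from $0$, so $l_r(\cdot,y)$ is coercive for large $r$.

With $w=x+y/r$ and $b=Hy/r$, stationarity reads $Hw+rw^+=b$. For $y\ge0$ we have $0\le b_1\le2b_2$ and $b_2\le2b_1$. If $w_1>0\ge w_2$, then $(r-6)w_1=b_1-2b_2\le0$, which is impossible for $r>6$. The symmetric case is excluded likewise, and $w\le0$ forces $w=0$. Thus $w\ge0$, and $(H+rI)w=b$ determines the minimizer uniquely. □

## 5 Detection by the value function

A saddle point of an augmented Lagrangian corresponds to a quadratic support to the value function, a fact going back to [11]. The duality theory of [12] leads one to expect such supports to persist under strong variational sufficiency. We now show that their persistence can in turn force that condition, at all multipliers at once.

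Let $\bar x$ be the only minimizer of $\varphi(\cdot,0)$, with finite value, over a closed ball $\mathcal X$ centered at $\bar x$. Define

$$
p(u)=\min_{x\in\mathcal X}\varphi(x,u),
$$

and let $M$ be the convex set of all $\bar y$ satisfying (1.2). In this section only, we assume the basic constraint qualification

$$
y\in N_{\operatorname{dom}g}(F(\bar x)),\quad A^*y=0\quad\Longrightarrow\quad y=0. \tag{5.1}
$$

It makes $M$ nonempty and compact.

**Theorem 6** (value functions and persistence of duality). *In these circumstances, suppose there is no null direction at $(\bar x,\bar y)$ for any $\bar y\in M$. Then the following are equivalent.*

(a) *For some $r>0$, the function $p+\frac r2|\cdot|^2$ is convex near $0$.*

(b) *For some $r>0$ and all small $u$, the augmented Lagrangian of $(P_u)$ at level $r$ has a saddle point on $\mathcal X\times\mathbb R^m$.*

(c) *For every $\bar y\in M$, untilted uniqueness holds at some level.*

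*Suppose also that one of* (i)–(iii) *in Theorem 4 holds at each $\bar y\in M$, as it does for the models in Example 2. Then these properties are equivalent to:*

(d) *Strong variational sufficiency holds at $(\bar x,\bar y)$ for every $\bar y\in M$.*

*In that case, the infimum of the values of $r$ in* (a) *equals the infimum of the levels at which $l_r$ is uniformly strongly convex around every $(\bar x,\bar y)$ with $\bar y\in M$.*

**Proof.** Apply [13, 10.13 and 10.14] to $\varphi+\delta_{\mathcal X}$. Under (5.1), $p$ is Lipschitz continuous near $0$. Lower semicontinuity of $\varphi$ then shows that the minimizers defining $p(u)$ tend to $\bar x$ as $u\to0$. For small $u$, the sets $\partial p(u)$ are nonempty and uniformly bounded. By the same cited results, each $\eta\in\partial p(u)$ has $(x,u,\eta)\in\mathcal M$ for one of those minimizers $x$.

Property (a) is equivalent to the existence, for each small $u$, of an $\eta$ such that

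$$
p(u')\ge p(u)+\eta\cdot(u'-u)-\tfrac r2|u'-u|^2 \tag{5.2}
$$

for all $u'$ in a fixed neighborhood of $0$. By (3.4), property (b) asks for (5.2) for all $u'$. Now $p$ has an affine minorant, because $g$ has one and $\mathcal X$ is compact. So the local inequality extends to all $u'$ once we shrink the range of $u$ and raise $r$. Hence (a) and (b) are equivalent.

Assume (c). By Theorem 3 and the compactness of $M$, there are a level $r$ and a ball $\mathcal X'\subset\mathcal X$ such that (3.4) holds over $\mathcal X'$ for all points of $\mathcal M$ near $\{\bar x\}\times\{0\}\times M$. The triples obtained from $\eta\in\partial p(u)$ approach this set as $u\to0$, since they are bounded and $\mathcal M$ is closed. For small $u'$, the minimizers defining $p(u')$ lie in $\mathcal X'$. Thus (5.2) holds locally, and (a) follows. If (c) holds at a common level, then (a) holds at that level.

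Now assume (a), with convexity on a closed ball $U$ around $0$. Fix $r'>r$, and let $M_0=\partial p(0)$. This is a nonempty closed subset of $M$. We first prove untilted uniqueness at level $r'$ for each $\bar y\in M_0$.

The strongly convex function

$$
\psi_y(u)=p(u)-y\cdot u+\tfrac{r'}2|u|^2
$$

has a unique minimizer $u(y)$ over $U$, and $u(y)\to u(\bar y)=0$ as $y\to\bar y$. Choose a ball $\mathcal X'\subset\mathcal X$ around $\bar x$ so small that the triple $(x,u,\eta)$ of $(x,y)$ at level $r'$ has $u\in U$ whenever $x\in\mathcal X'$ and $y$ is near $\bar y$. For such pairs,

$$
l_{r'}(x,y)\ge\psi_y(u)\ge\psi_y(u(y)).
$$

The minimizers defining $p(u(y))$ lie in $\mathcal X'$ for $y$ near $\bar y$, and by (1.1) they attain this lower bound. Therefore every minimizer of $l_{r'}(\cdot,y)$ over $\mathcal X'$ has $u=u(y)$ and attains $p(u(y))$. These minimizers are close to $\bar x$, are stationary, and share the same $(u,\eta)$. By (3.1) there is only one, and it equals $\bar x$ when $y=\bar y$.

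It remains to show that $M_0=M$. At $\bar y\in M_0$ we now have Theorem 3(d). Apply it to the triples $(\bar x,0,\eta)$ with $\eta\in M$ near $\bar y$. It gives

$$
p(u')\ge p(0)+\eta\cdot u'-\tfrac{r'}2|u'|^2\quad\text{for small }u',
$$

so $\eta\in M_0$. Hence $M_0$ is relatively open as well as closed in the connected set $M$, and the two sets coincide. Thus (a) at level $r$ implies (c) at every level $r'>r$.

The equivalence with (d) follows from Theorem 4. The equality of the infima follows because each implication used between (a), (c) and uniform strong convexity either preserves the level or raises it by an arbitrarily small amount. □

**Concluding remark.** The method of multipliers can converge locally without strong variational sufficiency [5], and the results here do not say otherwise. They describe what is then lost. Under one of (i)–(iii) and without null directions, failure of that condition means that no penalty level admits a continuous choice of local minimizers through $\bar x$ on a full neighborhood of $\bar y$. In the setting of Theorem 6, it also means that no single level provides saddle points for all nearby problems.
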